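\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for a modified PRP-type method]
{A short convergence proof for a modified Polak-Ribi\`ere-Polyak type conjugate gradient method for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We give a short, self-contained proof that the modified Polak-Ribi\`ere-Polyak type method of Bai, Chen and Liu converges globally with either the standard Wolfe or the Armijo line search. If the steepest descent directions stayed away from zero, a one-line induction would make the decrease of the objective at least proportional to the distance travelled. The iterates would then converge, and both line searches would contradict the continuity of the Jacobian. The proof does not use Zoutendijk's condition. It also removes two hypotheses of the original theorems: the Jacobian need not be Lipschitz continuous, and the ordering cone need not be finitely generated.

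\smallskip
\noindent{\bf Keywords.}
Vector optimization; Conjugate gradient method; Wolfe line search; Armijo line search; Global convergence}

\section{Introduction}

To minimize a smooth function $f:\mathbb R^n\to\mathbb R$, a nonlinear conjugate gradient method takes the steps
\[
x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-g^0,\qquad d^k=-g^k+\beta_kd^{k-1}\quad(k\ge1),
\]
where $g^k=\nabla f(x^k)$ and $\alpha_k>0$ comes from a line search. Two classical parameters are
\begin{align*}
&\text{Fletcher-Reeves (FR) \cite{FR}:}&\beta_k&=\|g^k\|^2/\|g^{k-1}\|^2,\\
&\text{Polak-Ribi\`ere-Polyak (PRP) \cite{PR}:}&\beta_k&=\langle g^k,g^k-g^{k-1}\rangle/\|g^{k-1}\|^2.
\end{align*}

Our subject is the vector problem
\begin{equation}\label{vop}
\text{minimize}_K\quad F(x),\qquad x\in\mathbb R^n.
\end{equation}
Here $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$, and its values are ordered by a closed, convex, pointed cone $K$ with nonempty interior. Gra\~na Drummond and Svaiter \cite{GS} introduced substitutes $h(x,d)$ and $v(x)$ for the directional derivative and the negative gradient; see Section 2. With these, Lucambio P\'erez and Prudente \cite{LP18} carried conjugate gradient methods over to \eqref{vop}, together with the Wolfe conditions and Zoutendijk's condition
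\begin{equation}\label{zout}
\sum_{k\ge0}\frac{h(x^k,d^k)^2}{\|d^k\|^2}<\infty .
\end{equation}

Motivated by the scalar method of \cite{HZC}, Bai, Chen and Liu \cite{BCL} proposed a nonnegative PRP-type parameter that gives sufficient descent for arbitrary stepsizes. Their main result is that
\begin{equation}\label{goal}
\liminf_{k\to\infty}\|v(x^k)\|=0
\end{equation}
under the standard Wolfe line search \cite[Theorem 4.1]{BCL} and under an Armijo line search \cite[Theorem 4.2]{BCL}. They assume that $K$ is finitely generated, that the Jacobian $JF$ is Lipschitz continuous around the initial level set, and that nonincreasing sequences of objective values are bounded below. Their argument goes through \eqref{zout}, which is needed once for each line search.

The closest other results concern parameters dominated by the vector FR parameter, as the parameter of \cite{BCL} is by \eqref{bound} below. Given sufficient descent and standard Wolfe steps, \eqref{goal} is proved in \cite[Theorem 5.1]{LP18} for parameters bounded by a strict fraction of the FR parameter. It is proved in \cite[Theorem 5.1(b)]{LP26} for all nonnegative parameters up to the FR parameter itself. The first of these gives the shortest earlier route to the Wolfe theorem that we know. Both proofs bound the stepsize from below by means of a Lipschitz constant, deduce \eqref{zout}, estimate the growth of $\|d^k\|^2$, and conclude that the series in \eqref{zout} diverges. Neither theorem covers the Armijo search.

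The proof below needs no Lipschitz stepsize bound, no Zoutendijk condition, no estimate for the square of a sum, and no divergent series. If \eqref{goal} fails, the triangle inequality gives $-h(x^k,d^k)\ge\varepsilon\|d^k\|$ for a fixed $\varepsilon>0$. The path of the iterates then has finite length, and continuity of $JF$ at its endpoint yields a contradiction for either line search. Of the three hypotheses above, only the lower bound is used.

The ingredients have classical precedents. Comparing $\|d^k\|$ with $\|g^k\|^2$ is standard in the analysis of the FR method \cite{AB,LP18}, and a contracting recursion for $\|d^k\|$ appears in \cite{ZZL}. Obtaining a contradiction from summable steps is familiar from trust region theory \cite{Po,Mo}; see \cite{AMA} for finite length in line search methods. The treatment of the rejected Armijo trial is the textbook one \cite[Proposition 1.2.1]{Be}. Our contribution is the observation that Proposition \ref{dir}(ii) makes the finite length argument available for this method.

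Section 2 fixes the notation. Section 3 recalls the method and proves two inequalities for its directions. Section 4 proves the convergence theorems, and Section 5 concludes.

\section{Preliminaries}

We use the Euclidean inner product, its norm, and the induced matrix norm. The relation $y\preceq_Kz$ means $z-y\in K$. Let
\[
K^*=\{w\in\mathbb R^m\mid\langle w,y\rangle\ge0\text{ for all }y\in K\},
\]
and fix a compact set $C\subset K^*\setminus\{0\}$ with $K^*=\operatorname{cone}(\operatorname{conv}C)$. For example, $C$ may be the set of unit vectors of $K^*$, or the canonical basis when $K=\mathbb R^m_+$. Put $M=\max_{w\in C}\|w\|$. Since $K=K^{**}$,
\begin{equation}\label{order}
y\preceq_Kz\quad\Longleftrightarrow\quad\langle w,y\rangle\le\langle w,z\rangle\ \text{ for all }w\in C.
\end{equation}

Following \cite{GS}, define
\[
h(x,d)=\max_{w\in C}\langle w,JF(x)d\rangle,\qquad
v(x)=\mathop{\arg\min}_{d\in\mathbb R^n}\Big\{h(x,d)+\frac12\|d\|^2\Big\}.
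\]
The minimizer exists and is unique by strong convexity. A point $x$ is \emph{$K$-Pareto critical} if $h(x,d)\ge0$ for all $d$, which is equivalent to $v(x)=0$.

We need three standard facts.

\begin{lemma}\label{basic}
For all $x,y,d,d'\in\mathbb R^n$ and $\beta\ge0$,
\begin{enumerate}
\item[\rm(i)] $h(x,d+\beta d')\le h(x,d)+\beta h(x,d')$;
\item[\rm(ii)] $h(y,d)-h(x,d)\le M\|JF(y)-JF(x)\|\,\|d\|$;
\item[\rm(iii)] $h(x,v(x))=-\|v(x)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $h(x,\cdot)$ is a maximum of linear functions. For (ii), take $w\in C$ attaining $h(y,d)$; the left side is then at most $\langle w,(JF(y)-JF(x))d\rangle$. For (iii), the definition of $v(x)$ shows that $t\mapsto t\,h(x,v(x))+\frac12t^2\|v(x)\|^2$ is minimized over $t>0$ at $t=1$, so its derivative vanishes there.
\end{proof}

\section{The modified PRP-type method and its properties}

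The method of \cite{BCL} is the following.

\begin{algorithm}\label{alg}
\leavevmode
\begin{enumerate}
\item[Step 1.] Take $x^0\in\mathbb R^n$ and $\mu>2$, and put $k=0$.
\item[Step 2.] Compute $v^k=v(x^k)$. Stop if $v^k=0$.
\item[Step 3.] If $k=0$, put $d^0=v^0$. Otherwise put $d^k=v^k+\beta_kd^{k-1}$, where, with $a_k=h(x^{k-1},v^k)$,
\begin{equation}\label{beta}
\beta_k=\frac{-h(x^k,v^k)\,(|a_k|+a_k)}
{\max\big\{\mu|h(x^k,d^{k-1})\,a_k|,\ -\mu h(x^{k-1},v^{k-1})\,|a_k|\big\}}.
\end{equation}
\item[Step 4.] Find $\alpha_k>0$ by a line search and put $x^{k+1}=x^k+\alpha_kd^k$. Increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algorithm}

When $a_k=0$, formula \eqref{beta} reads $0/0$ and we take $\beta_k=0$. Any other value satisfying \eqref{bound} below would serve equally well.

Both line searches use a number $\rho\in(0,1)$ and a vector $e\in\operatorname{int}K$ with $\langle w,e\rangle\le1$ for all $w\in C$. Since $e$ is interior and $0\notin C$, we also have $\langle w,e\rangle>0$ for all $w\in C$. Both impose the decrease condition
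\begin{equation}\label{dec}
F(x^k+\alpha d^k)\preceq_KF(x^k)+\rho\alpha h(x^k,d^k)e.
\end{equation}

\subsection*{Standard Wolfe line search}
Fix $\sigma\in(\rho,1)$. A stepsize $\alpha_k>0$ is accepted if \eqref{dec} holds for $\alpha=\alpha_k$ and
\begin{equation}\label{curv}
h(x^k+\alpha_kd^k,d^k)\ge\sigma h(x^k,d^k).
\end{equation}

\subsection*{Armijo line search}
Fix $\delta\in(0,1)$ and let $\tau_k=-h(x^k,d^k)/\|d^k\|^2$. The stepsize $\alpha_k$ is the first of $\tau_k,\delta\tau_k,\delta^2\tau_k,\dots$ that satisfies \eqref{dec}.

\medskip
The next proposition holds for arbitrary stepsizes. Part (i) is the sufficient descent property of \cite[Proposition 3.3]{BCL}, which we prove again. Part (ii) is the key estimate.

\begin{proposition}\label{dir}
Let $c=1-2/\mu\in(0,1)$. Every direction $d^k$ of Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[\rm(i)] $h(x^k,d^k)\le-c\|v^k\|^2$. In particular, $d^k\ne0$.
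\item[\rm(ii)] If $\|v^j\|\ge\gamma>0$ for all $j\le k$, then $c\gamma\|d^k\|\le\|v^k\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k=0$, both claims follow from $d^0=v^0$, $c<1$ and Lemma \ref{basic}(iii). Let $k\ge1$. If $a_k\le0$, then $\beta_k=0$. If $a_k>0$, then $a_k$ cancels in \eqref{beta}. In either case, Lemma \ref{basic}(iii) and $2/\mu=1-c$ give
\begin{equation}\label{bound}
0\le\beta_k\le\frac{(1-c)\|v^k\|^2}{\max\{|h(x^k,d^{k-1})|,\ \|v^{k-1}\|^2\}}.
\end{equation}
Hence, by Lemma \ref{basic},
\[
h(x^k,d^k)\le-\|v^k\|^2+\beta_kh(x^k,d^{k-1})\le-c\|v^k\|^2,
\]
which is (i). Part (ii) follows by induction on $k$:
\[
c\gamma\|d^k\|\le c\gamma\|v^k\|+\beta_k\,c\gamma\|d^{k-1}\|
\le c\|v^k\|^2+\beta_k\|v^{k-1}\|^2\le\|v^k\|^2.\qedhere
\]
\end{proof}

\section{Global convergence of the modified PRP-type method}

If Algorithm \ref{alg} stops, it has found a $K$-Pareto critical point. As in \cite{BCL}, we therefore consider an infinite sequence of iterates, so that $v^k\ne0$ for all $k$. Let $\mathcal L=\{x\mid F(x)\preceq_KF(x^0)\}$. Our only hypothesis beyond the setting of \eqref{vop} is Assumption 2 of \cite{BCL}.

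\begin{assumption}\label{ass}
Every $\preceq_K$-nonincreasing sequence in $F(\mathcal L)$ has a lower bound in $\mathbb R^m$ with respect to $\preceq_K$.
\end{assumption}

The following proposition serves both line searches.

\begin{proposition}[Finite length]\label{length}
Let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg} with stepsizes satisfying \eqref{dec}. If $\liminf_{k\to\infty}\|v^k\|>0$, then $\{x^k\}$ converges, and there is $\varepsilon>0$ such that
\begin{equation}\label{slope}
-h(x^k,d^k)\ge\varepsilon\|d^k\|\qquad\text{for all }k.
\end{equation}
\end{proposition}

\begin{proof}
No $v^k$ vanishes, so $\gamma=\inf_k\|v^k\|>0$. Proposition \ref{dir} gives \eqref{slope} with $\varepsilon=c^2\gamma$. By \eqref{dec}, the sequence $\{F(x^k)\}$ is nonincreasing and lies in $F(\mathcal L)$, so it has a lower bound $D$. Fix $w\in C$. Take the inner product of \eqref{dec} with $w$, use \eqref{slope}, and sum over $k<N$:
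\begin{equation}\label{sum}
\rho\varepsilon\langle w,e\rangle\sum_{k<N}\|x^{k+1}-x^k\|
\le\langle w,F(x^0)-F(x^N)\rangle\le\langle w,F(x^0)-D\rangle .
\end{equation}
Thus $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges.
\end{proof}

\begin{theorem}\label{wolfe}
Let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg} with the standard Wolfe line search. Then
\[
\liminf_{k\to\infty}\|v(x^k)\|=0.
\]
\end{theorem}

\begin{proof}
Otherwise Proposition \ref{length} applies. By \eqref{slope}, \eqref{curv} and Lemma \ref{basic}(ii),
\begin{equation}\label{jump}
(1-\sigma)\varepsilon\le\frac{h(x^{k+1},d^k)-h(x^k,d^k)}{\|d^k\|}\le M\|JF(x^{k+1})-JF(x^k)\|.
\end{equation}
The right side tends to $0$, because $\{x^k\}$ converges and $JF$ is continuous. This is a contradiction.
\end{proof}

For the Armijo search, the last rejected trial takes the place of \eqref{curv}.

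\begin{theorem}\label{armijo}
Let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg} with the Armijo line search. Then
\[
\liminf_{k\to\infty}\|v(x^k)\|=0.
\]
\end{theorem}

\begin{proof}
Otherwise Proposition \ref{length} applies. It gives $\tau_k\|d^k\|\ge\varepsilon$ and $\alpha_k\|d^k\|\to0$. So for all large $k$ we have $\alpha_k\ne\tau_k$, and the trial $t_k=\alpha_k/\delta$ violates \eqref{dec}. By \eqref{order}, some $w^k\in C$ satisfies
\[
\langle w^k,F(x^k+t_kd^k)-F(x^k)\rangle>\rho t_kh(x^k,d^k)\langle w^k,e\rangle\ge\rho t_kh(x^k,d^k).
\]
By the mean value theorem, the left side equals $t_k\langle w^k,JF(y^k)d^k\rangle$ for some $y^k$ between $x^k$ and $x^k+t_kd^k$. Hence $h(y^k,d^k)>\rho h(x^k,d^k)$. As in \eqref{jump}, it follows that
\[
(1-\rho)\varepsilon\le M\|JF(y^k)-JF(x^k)\|.
\]
Since $\|y^k-x^k\|\le\alpha_k\|d^k\|/\delta\to0$, the sequences $\{y^k\}$ and $\{x^k\}$ have the same limit. The right side therefore tends to $0$, a contradiction.
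\end{proof}

Theorems \ref{wolfe} and \ref{armijo} contain Theorems 4.1 and 4.2 of \cite{BCL}. The remarks below are not needed for their proofs.

\begin{remark}
Admissible stepsizes still exist under our weaker hypotheses. Lucambio P\'erez and Prudente \cite[Proposition 2.3]{LP26} show that under Assumption \ref{ass}, for a general cone $K$, there is an interval of Wolfe stepsizes at every $x\in\mathcal L$ along every $d$ with $h(x,d)<0$. The Armijo search terminates because, uniformly in $w\in C$ as $\alpha\downarrow0$,
\[
\langle w,F(x+\alpha d)-F(x)-\rho\alpha h(x,d)e\rangle\le(1-\rho)\alpha h(x,d)+o(\alpha).
\]
\end{remark}

\begin{remark}
If $JF$ is $L$-Lipschitz on $\mathcal L$, as in \cite{BCL}, the same inequalities give a rate for the Wolfe search. Fix $N\ge1$ and put $\varepsilon=c^2\min_{k<N}\|v^k\|$. By Proposition \ref{dir}, \eqref{slope} holds for $k<N$. Hence \eqref{sum} holds, and \eqref{jump} gives $\|x^{k+1}-x^k\|\ge(1-\sigma)\varepsilon/(ML)$ for $k<N$. Therefore
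\[
\min_{k<N}\|v(x^k)\|^2\le\frac{ML\,\langle w,F(x^0)-D\rangle}{\rho(1-\sigma)c^4\langle w,e\rangle}\cdot\frac1N .
\]
\end{remark}

\begin{remark}
Zoutendijk's condition \eqref{zout} can fail in the setting of Theorem \ref{wolfe}. Take $n=m=1$, $K=\mathbb R_+$, $C=\{1\}$, $e=1$ and $\rho\le1/5$. Let $g$ be the odd, continuous, nondecreasing function with $g(x)=(\log_2(1/x))^{-1/2}$ for $0<x\le1/2$ and $g(x)=1$ for $x\ge1/2$. Then $F(x)=\int_0^xg$ is even, nonnegative and $C^1$.

The points $x^k=(-1/2)^{k+1}$ form a run of the Wolfe method. Indeed, $d^k$ has the sign of $-x^k$ by Proposition \ref{dir}(i), so a positive step leads from $x^k$ to $x^{k+1}$. Condition \eqref{curv} holds because $g(x^{k+1})d^k>0$. Since $|g(x^k)|=(k+1)^{-1/2}$, we also have
\[
F(x^k)-F(x^{k+1})\ge\tfrac12|x^k|\,|g(x^{k+1})|\ge\tfrac1{3\sqrt2}\,|x^{k+1}-x^k|\,|g(x^k)|,
\]
which implies \eqref{dec}. The series in \eqref{zout} is $\sum_kg(x^k)^2=\sum_k1/(k+1)=\infty$.
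\end{remark}

\section{Conclusion}

Both convergence theorems of Bai, Chen and Liu follow from sufficient descent, one induction, one telescoping sum and the continuity of the Jacobian. They hold for every $C^1$ objective satisfying Assumption \ref{ass} and every closed, convex, pointed cone with nonempty interior. The parameter enters only through \eqref{bound}, so the proof covers any parameter satisfying that bound with a fixed $c\in(0,1)$. It does use $c>0$, and so does not replace the analysis of the pure FR method in \cite{LP26}. The algorithm itself is unchanged, and we refer to \cite[Section 5]{BCL} for its numerical behaviour.

\end{document}
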